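# CoT Information: Optimal Sample Complexity in Traces and Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altabaa, Montasser and Lafferty bounded the sample complexity of chain-of-thought (CoT) supervised learning in terms of the CoT information $I$ and the VC dimension $d$ of the CoT loss class. This paper strengthens their theorem and proves a matching lower bound for all learning rules. We count prompts and annotated traces separately, and determine up to universal constants which pairs of sample sizes suffice, for every value of $I$. When $I\le 1$, only $O((k+\log(1/\delta))/I)$ prompts need a trace, where the DS dimension $k$ can be arbitrarily smaller than $d$. When $I$ is large, a further tradeoff between traces and prompts appears. The term $d\log(1/I)/I$ in the number of prompts cannot be avoided, even by improper rules, unless there are enough traces to learn without using the CoT information. For fully annotated data and fixed $d$, we also find the exact leading constant.

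## 1 Introduction

Language models are routinely trained on worked solutions. An example consists of a prompt, such as "Is 391 prime?", and a trace ending in an answer, such as "391 = 400 − 9 = 17 · 23, so no." Only the answer is graded at test time. The trace helps because it can expose a wrong procedure that happens to reach the right answer. It is also the expensive part of the example, since prompts alone are easy to collect.

Altabaa, Montasser and Lafferty (2025) measure the value of traces by the *CoT information* $I$, which is at least the target error $\epsilon$ and can be far larger. Write
$$L=\log(1/\delta),\qquad \ell=\log(2+1/I).$$
Their main theorem says that, with probability $1-\delta$, every hypothesis consistent with
$$O\big((1+1/I)(d\ell+L)\big)\tag{1}$$
annotated examples has end-to-end error at most $\epsilon$. Here $d$ is the VC dimension of the CoT loss class. In the same model they prove a lower bound of order $L/I$. They leave open whether their rule is optimal and whether $d$ is the right measure of complexity.

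We answer both questions in the minimax sense. Suppose the learner has $n$ prompts, of which $m$ come with traces. Let $k\le d$ be the DS dimension of the class, and put
$$\mathsf M(n)=k+\frac{k+L}{I}+\min\Big\{d,\ \frac{L}{\log(2+n/d)}\Big\},\qquad \mathsf N=d+\frac{d\ell+L}{I}.\tag{2}$$
We give a rule that succeeds once $m\gtrsim\mathsf M(n)$ and $n\gtrsim\mathsf N$. This implies the sample complexity (1), and often most of the traces in (1) can be erased. Conversely, every rule needs both conditions unless $m\gtrsim(k+L)/\epsilon$, which is the cost of learning with no assumption on the CoT information.

**Organization.** Section 2 sets up the model and compares the available analyses. Section 3 presents the inequality behind the new rule. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses autoregressive classes, related work and open questions. The remaining proofs are in the appendices.

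## 2 Preliminaries: A Model of Learning from Traces and Prompts

The spaces $\mathcal X,\mathcal Y,\mathcal Z$ of prompts, answers and chains of thought are countable, as they are for token sequences. Logarithms are natural. A CoT class $\mathcal H$ consists of maps from $\mathcal X$ to $\Lambda=\mathcal Y\times\mathcal Z$, and we call the whole label $h(x)$ a *trace*.

Fix a distribution $\mathcal D$ on $\mathcal X$ and a target $h_\star\in\mathcal H$. The *end-to-end risk* of a predictor is the probability that its answer differs from that of $h_\star$. A hypothesis is *bad* if this risk exceeds $\epsilon$.

**Definition 1** (CoT information; Altabaa et al., 2025). With $a(h)=\mathcal D\{x:h(x)=h_\star(x)\}$,
$$\mathcal I_{\mathcal D,h_\star}(\epsilon;\mathcal H)=\inf\{-\log a(h):h\in\mathcal H\text{ is bad}\}.$$

Throughout, $I\in(0,\infty)$ is any lower bound on this quantity. Thus $a(h)\le e^{-I}$ for every bad $h$.

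***Two dimensions.*** The CoT loss class consists of the functions $(x,y,z)\mapsto\mathbf 1\{h(x)\ne(y,z)\}$. A *pseudo-cube* of dimension $r$ is a nonempty finite subset of $\Lambda^r$ in which, for each element and each coordinate, some element differs from it in that coordinate alone. The *DS dimension* is the largest $r$ such that the restriction of $\mathcal H$ to some $r$ prompts contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014). It is at most the VC dimension of the loss class. We let the integers $1\le k\le d$ be upper bounds on these two dimensions, respectively.

**Definition 2** (Sufficient budget). A learning rule with budget $(m,n)$, where $m\le n$, observes independent prompts $x_1,\dots,x_n\sim\mathcal D$ and the traces $h_\star(x_1),\dots,h_\star(x_m)$. The budget is *sufficient* for $(k,d,I,\epsilon,\delta)$ if every class with dimensions at most $k$ and $d$ has a rule with the following property. Whenever $\mathcal I_{\mathcal D,h_\star}(\epsilon;\mathcal H)\ge I$, its end-to-end risk is at most $\epsilon$ with probability at least $1-\delta$. The rule may be randomized and improper. We write $m^\star$ for the least $m$ such that $(m,m)$ is sufficient.

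We use three known results.

**Fact A** (Pabbaraju, 2026, Corollary 1.1). A class of DS dimension at most $k$ has a multiclass learner that, for all $\epsilon,\delta$ and every realizable distribution, attains error $\epsilon$ with probability $1-\delta$ from $O((k+L)/\epsilon)$ examples. Hence, for a universal $c_0\in(0,1]$, its error from $m$ examples is at least $s$ with probability at most $e^{k-c_0ms}$.

**Fact B** (Spanning lemma; Hanneke, Meng, Moran and Shaeiri, 2026; see also Pabbaraju, 2026). If a finite set $W\subseteq\Lambda^m$ has DS dimension at most $k$, then every real function on $W$ is a linear combination of functions that each depend on at most $k$ coordinates.

**Fact C** (Relative VC bounds; a consequence of Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let a family of sets have shatter function $\Pi$, let $\mathcal D_n$ be the empirical distribution, and put $\alpha=(\log\Pi(2n)+\log(8/\delta))/n$. Each of the inequalities
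$$\mathcal D(A)\le2\mathcal D_n(A)+4\alpha,\qquad \mathcal D_n(A)\le2\mathcal D(A)+4\alpha$$
holds for all $A$ in the family with probability at least $1-\delta/2$.

The agreement sets $\{h=h_\star\}$ and their complements have VC dimension at most $d$. By Sauer's lemma, they satisfy $\Pi(N)\le(eN/d)^d$ for $N\ge d$.

### 2.1 Interlude: The problem of combining CoT information with optimal learners

| Analysis | Traces | Prompts |
|---|---|---|
| CoT risk only (Fact A) | $(k+L)/\epsilon$ | the same |
| CoT information (Altabaa et al., 2025) | $(1+1/I)(d\ell+L)$ | the same |
| The preceding row combined with distillation (Altabaa et al., 2026) | $(1+1/I)(d+L)$ | more by a logarithmic factor |
| **This paper** | $\mathsf M(n)$ | $\mathsf N$ |

*Table 1: Sufficient budgets, up to constants. The 2025 paper displays $\log(1+1/I)$ in place of $\ell$. For large $I$ that logarithm must be read as bounded below by a constant, as Result 3 shows.*

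CoT information constrains only members of $\mathcal H$, while the learner of Fact A is improper. The usual repair is distillation: label extra prompts with the improper predictor and return the closest member of $\mathcal H$. This works when $I$ is bounded. However, its analysis doubles the CoT risk through the triangle inequality. The predictor must therefore reach CoT risk below $1/2$, which costs order $k+L$ traces however large $I$ is. To benefit from a large $I$, we must control the much rarer event that the output agrees with $h_\star$ on at most an $e^{-I}$ fraction of the prompts.

## 3 Key Idea: An Exponential Moment of the CoT Information

We first work on a fixed pool of $n$ prompts. For $w,w'\in\Lambda^n$, let $\operatorname{agr}(w,w')$ be the fraction of coordinates on which they agree. Then $-\log\operatorname{agr}$ is the empirical counterpart of the quantity in Definition 1. In this section $S$ is a uniformly random $m$-subset of $[n]$.

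### 3.1 Posterior sampling rarely produces small agreement

**Lemma 1.** *Let $W\subseteq\Lambda^n$ be finite with DS dimension at most $k\le m$, and let $\pi$ be a distribution on $W$. Draw $w\sim\pi$ independently of $S$, and then draw $w'$ from $\pi$ conditioned on $w'_S=w_S$. For every $\eta\in(0,1]$,*
$$\mathbb P[\operatorname{agr}(w,w')\le\eta]\le\binom mk\eta^{(m-k)/2}.$$

*Proof.* We may assume that $\pi$ has full support. Write $\pi_J(w)=\pi\{v:v_J=w_J\}$.

Fix $S$. Form the matrix with rows $u\in W|_S$, with columns $(J,b)$ for $J\subseteq S$, $|J|=k$, $b\in W|_J$, and with entries $\mathbf 1\{u_J=b\}$. By Fact B it has full row rank. A nonzero term in a nonzero maximal minor assigns to each $u$ a set $J(S,u)$ such that
$$u\mapsto\big(J(S,u),\,u_{J(S,u)}\big)$$
is injective.

Let $\rho=\pi_S(w)/\pi_{J(S,w_S)}(w)$. By injectivity,
$$\mathbb E[1/\rho\mid S]=\sum_{u\in W|_S}\pi\{v:v_{J(S,u)}=u_{J(S,u)}\}\le\sum_{J}\sum_b\pi\{v:v_J=b\}=\binom mk .$$

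Let $F$ be the set of pairs with agreement at most $\eta$, and now let $J$ be a uniform $k$-subset of $S$. Bounding the term for $J(S,w_S)$ by the sum over all $k$-subsets gives
$$\mathbb E[\rho\mathbf 1_F]\le\binom mk\,\mathbb E_{J,S}\sum_{(w,w')\in F}\frac{\pi(w)\pi(w')}{\pi_J(w)}\mathbf 1\{w_S=w'_S\}.$$
Given $J$, the set $S\setminus J$ is a uniform $(m-k)$-subset of $[n]\setminus J$. A pair in $F$ that agrees on $J$ agrees on at most an $\eta$ fraction of the other coordinates. It therefore agrees on $S\setminus J$ with probability at most $\eta^{m-k}$. The weights $\pi(w)\pi(w')/\pi_J(w)$ sum to one over all pairs that agree on $J$. Hence $\mathbb E[\rho\mathbf 1_F]\le\binom mk\eta^{m-k}$.

The claim follows from the Cauchy–Schwarz inequality $\mathbb P(F)^2\le\mathbb E[1/\rho]\,\mathbb E[\rho\mathbf 1_F]$. ∎

### 3.2 One rule for every level of information

Lemma 1 handles small agreement, and Fact A handles the remaining range. The minimax theorem then removes the prior.

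**Lemma 2.** *There is a universal $c_1>0$ with the following property. Let $W\subseteq\Lambda^n$ have DS dimension at most $k$, and let $2k\le m\le n$. Then some randomized map $(S,w_S)\mapsto\hat w\in W$ satisfies $\hat w_S=w_S$ and*
$$\mathbb E\big[\operatorname{agr}(\hat w,w)^{-c_1m}\big]\le3e^k\qquad\text{for every }w\in W.$$

The proof is in Appendix A. The *pool rule* shuffles the $n$ prompts, applies this map to the restriction of $\mathcal H$ to them, and returns a hypothesis whose restriction is $\hat w$. It is proper and consistent with the observed traces. It does not use $\mathcal D$, $I$, $\epsilon$ or $\delta$.

## 4 Guarantees for Learning from Traces and Prompts: Upper Bounds

### 4.1 Partially annotated samples

**Result 1** (Learning with few traces). *There is a universal constant $C$ such that the following holds for every $\mathcal H$, $\mathcal D$, $h_\star$, $\epsilon\ge0$ and $\delta\in(0,1/2]$. If*
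$$m\ge C\,\mathsf M(n)\qquad\text{and}\qquad n\ge C\,\mathsf N,$$
*then the pool rule has end-to-end risk at most $\epsilon$ with probability at least $1-\delta$.*

Since $\mathsf M(n)\le2\mathsf N$, a fully annotated sample of size $O(\mathsf N)$ suffices. For $I\ge1$ this size is $O(d+L/I)$, compared with $O(d+L)$ in (1). The larger gain is in the number of traces.

- For $I\le1$, the rule needs the same order of prompts as (1), but only $O((k+L)/I)$ traces. The logarithm disappears and $k$ replaces $d$.
- For $I\ge1$, it needs only $O(k+L/I)$ traces if, in addition, $n\ge de^{I}$. The last term of $\mathsf M(n)$ is the cost of having fewer prompts.

### 4.2 Fully annotated samples

One case of the proof uses an explicit bound for consistent hypotheses. It has the exact exponent $I$ at every level of information.

**Result 2** (Failure probability of CoT consistency). *Let $m\ge d$ and $\gamma=1-e^{-I}$. The probability that some bad hypothesis is consistent with $m$ annotated examples is at most*
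$$2\left[\frac{23m}{d}\Big(1+\frac{\gamma m}{d}\Big)\right]^d e^{-(m-d)I}.$$

Both results are proved in Appendix B.

## 5 Information Theoretic Lower Bounds for All Learning Rules

Every term in (2) is necessary.

**Result 3** (Matching lower bound). *There is a universal $c>0$ with the following property. Let $d\ge2$, $0<\epsilon\le1/16$, $I\ge\epsilon$ and $0<\delta\le10^{-4}$. Every sufficient budget satisfies $m\ge c\,\mathsf M(n)$. It also satisfies $n\ge c\,\mathsf N$ or $m\ge c(k+L)/\epsilon$. This holds even for finite classes with binary answers.*

Combining this with Result 1 and Fact A gives the characterization.

**Corollary 1.** *In this range of parameters, and up to universal constants, $(m,n)$ is sufficient if and only if*
$$\big[\,m\gtrsim\mathsf M(n)\ \text{ and }\ n\gtrsim\mathsf N\,\big]\qquad\text{or}\qquad m\gtrsim\frac{k+L}{\epsilon}.$$
*In particular,*
$$m^\star=\Theta\left(\min\left\{d+\frac{d\log(2+1/I)+\log(1/\delta)}{I},\ \frac{k+\log(1/\delta)}{\epsilon}\right\}\right).$$

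In ordinary PAC learning, improper rules remove the logarithm and replace $d$ by $k$. Corollary 1 shows that, on fully annotated data, they can do neither while keeping $I$ in the denominator.

The hard instances explain why. Most prompts are drawn from a set $A_u$ on which the target $h_u$ writes a blank trace. Every other hypothesis writes something else on part of $A_u$, which supplies the CoT information. Predicting these blank traces is trivial. But the answers on a rare region are a hash of $u$, so predicting them requires narrowing down $A_u$ from the prompts.

For fixed dimension the leading constant can also be determined.

**Result 4** (Exact asymptotics). *Fix $1\le k\le d$. Let $I>0$, $\epsilon\in(0,1/16]$ and $\delta\in(0,10^{-4}]$ vary so that $L/I\to\infty$ and $\epsilon\ell/I\to0$. Then*
$$m^\star=(1+o(1))\,\frac{d\log(2+1/I)+\log(1/\delta)}{I},$$
*and every rule that returns a CoT-consistent member of $\mathcal H$ attains this sample size.*

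The proofs are in Appendix C.

## 6 Discussion and Related Work

### 6.1 Further explorations

***Autoregressive classes.*** Suppose a binary next-token class of VC dimension $v$ is run for $T$ steps. Li (2026) proved the rate $(v+L)/\epsilon$, with no dependence on $T$. Appendix D determines what happens when $\epsilon$ is replaced by a small $I$. The number of traces stays independent of $T$, but every rule that improves on Li's rate needs order $(v\log(T/I)+L)/I$ prompts.

### 6.2 Related work

Joshi et al. (2025) analyzed autoregressive CoT learning through the CoT risk. Hanneke, Mehalel and Moran (2026) removed the dependence on trace length, and Li (2026) obtained the optimal rate in $\epsilon$. Fact A builds on Fact B and on the aggregation theorem of Aden-Ali et al. (2023). None of these bounds uses CoT information.

The closest later work is that of Altabaa, Lafferty and Montasser (2026). They distill a bagged predictor into one member of the class using unlabeled prompts, with a labeled sample size governed by the graph dimension. The third row of Table 1 is our combination of their result at $T=1$ with the 2025 argument. For bounded $I$, the budget in Result 1 can also be reached by distilling the learner of Fact A. In that range the main new content is the lower bound. The upper bound for large $I$ relies on Lemma 1.

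Several ingredients are borrowed.

- Posterior sampling as a learning rule was analyzed by Haussler, Kearns and Schapire (1994). Asilis et al. (2025) combined it with the minimax theorem for proper learning under a known marginal.
- Result 2 uses the long ghost sample of Komlós, Pach and Woeginger (1992) and Shawe-Taylor, Anthony and Biggs (1993). Its leading constant as $I\to0$ is the classical one for $\epsilon$-nets.
- Labels that name their hypothesis come from the Cantor class of Daniely et al. (2015) and Daniely and Shalev-Shwartz (2014).
- Coupon-collector lower bounds for consistent or proper rules appear in Auer and Ortner (2007) and Bousquet et al. (2020). Results 3 and 4 apply to all rules.

### 6.3 Conclusion and future work

Given the CoT information, the DS dimension governs the number of traces and the VC dimension of the loss class governs the number of prompts. This characterization is a worst case over classes, and a particular class may be easier. The pool rule solves a game of exponential size, so an efficient version for large $I$ would be valuable. We have not treated the agnostic setting.

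## A Proof of the Exponential Moment Bound (Lemma 2)

**A fixed prior.** Let $W$ be finite, draw $w,w'$ as in Lemma 1, and put $\tau=-\log\operatorname{agr}(w,w')$. For $t\ge8$, Lemma 1 and $m\ge2k$ give
$$\mathbb P[\tau\ge t]\le2^me^{-mt/4}\le e^{-mt/8}.$$

For $0<t\le8$, generate $S$ by drawing independent uniform indices $i_1,\dots,i_m\in[n]$ and completing their range to an $m$-set uniformly at random. By symmetry, $S$ is uniform. Let $g$ be the output of the learner of Fact A on the examples $(i_j,w_{i_j})$. Since $w'_S=w_S$ and $w'$ is a posterior draw, $(g,w)$ and $(g,w')$ have the same law.

If $\tau\ge t$, then $w$ and $w'$ differ on at least a fraction $1-e^{-t}\ge t/(1+t)\ge t/9$ of the coordinates. So $g$ differs from one of them on at least a fraction $t/18$, and $\mathbb P[\tau\ge t]\le2e^{k-c_0mt/18}$.

With $c_1=c_0/36$, both ranges give $\mathbb P[\tau\ge t]\le2e^{k-2c_1mt}$. Therefore
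$$\mathbb E e^{c_1m\tau}\le1+\int_0^\infty c_1m\,e^{c_1mt}\cdot2e^{k-2c_1mt}\,dt\le3e^k .$$

**Removing the prior.** Consider the finite game in which one player picks $w\in W$ and the other picks a deterministic consistent map. The payoff is $\mathbb E_S\operatorname{agr}(\hat w,w)^{-c_1m}$, which is finite by consistency. Against every prior, posterior sampling holds the payoff to $3e^k$. Von Neumann's minimax theorem gives the lemma for finite $W$.

**Infinite $W$.** Write $W$ as an increasing union of finite sets $W_j$, and let $\bar\Lambda=\Lambda\cup\{\infty\}$ be the one-point compactification of $\Lambda$. For each observation $(S,w_S)$ and all large $j$, the map for $W_j$ gives a probability measure on the compact metrizable space $\bar\Lambda^n$. There are countably many observations, so along a subsequence all these measures converge weakly. Each limit is carried by the closure of $\{v\in W:v_S=w_S\}$.

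Every point of $\Lambda$ is open and closed in $\bar\Lambda$. Thus $v\mapsto\operatorname{agr}(v,w)^{-c_1m}$ is continuous on that closure, and the moment bound passes to the limit. Finally, each point of the closure coincides with some member of $W$ on all its coordinates that are not $\infty$. Replacing it by that member preserves consistency and cannot lower its agreement with any $w\in W$. ∎

## B Proofs for Section 4: Upper Bounds

### B.1 Proof of Result 2

Put $\eta=e^{-I}$, $b=m(1+\gamma m/d)$, $j=\lceil b\rceil$ and $r=\lfloor j/\eta\rfloor$. Draw $r$ further prompts.

Suppose a bad hypothesis agrees with $h_\star$ on the first $m$ prompts, and fix one. The number of further prompts on which it agrees is binomial with mean at most $j$. This number is at most $j$ with probability at least $1/2$, because a binomial median is at most the ceiling of the mean (Kaas and Buhrman, 1980). The probability in Result 2 is therefore at most twice the probability that some agreement set contains the first $m$ prompts and at most $m+j$ prompts in all.

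Fix the $m+r$ prompts and permute them at random. Since $m+r\le3b/\eta$, the agreement sets cut out at most $(3eb/(d\eta))^d$ subsets of them. A subset of size at most $m+j$ covers the first $m$ positions with probability at most
$$\prod_{i=1}^m\frac{j+i}{r+i}\le\eta^m\prod_{i=1}^m\frac{j+i}{j+\eta(i-1)}\le\eta^m\prod_{i=1}^m\Big(1+\frac{1+\gamma(i-1)}{j}\Big)\le\eta^me^{(m+\gamma m^2)/j}\le\eta^me^d.$$
The first step uses $r+1\ge j/\eta$, and the last uses $dj\ge m+\gamma m^2$. A union bound gives $2(3e^2b/d)^d\eta^{m-d}$, and $3e^2<23$. ∎

### B.2 Proof of Result 1

Let $\hat h$ be the output, and let $\hat a(h)$ be the fraction of the $n$ prompts on which $h$ agrees with $h_\star$. Given the shuffled pool, the annotated positions form a uniform $m$-subset. The restriction of $\mathcal H$ to the pool has DS dimension at most $k$, since a pseudo-cube cannot use two copies of one prompt. Lemma 2 and Markov's inequality give
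$$\mathbb P[\hat a(\hat h)\le e^{-t}]\le3e^{k-c_1mt}\le\delta/2\qquad\text{whenever }mt\ge3(k+L)/c_1.\tag{3}$$
Put $\nu=n/d\ge C$ and $\alpha=(d\log(2e\nu)+\log(8/\delta))/n$. We take $C$ large and consider three cases.

**Case 1: $I\le12$.** The function $\log(2e\nu)/\nu$ decreases on $[1,\infty)$. Also $\nu\ge C\ell/I\ge1$, $\log(\ell/I)\le2\ell$ and $\log(8/\delta)\le4L$. Hence
$$\alpha\le I\,\frac{\log(2eC)+2\ell}{C\ell}+\frac{4I}{C}\le\frac I{104}.$$
A bad $h$ has $1-a(h)\ge1-e^{-I}\ge I/13$. By Fact C, with probability at least $1-\delta/2$, every bad $h$ has $1-\hat a(h)\ge I/52$, and so $\hat a(h)\le e^{-I/52}$. Since $mI\ge C(k+L)$, inequality (3) applies with $t=I/52$. Thus $\hat h$ is bad with probability at most $\delta$.

**Case 2: $I>12$ and $m\ge2d$.** The output is consistent with the traces, and $23x(1+x)\le e^{3x}$ for $x\ge2$. By Result 2, the failure probability is at most $2e^{3m-mI/2}\le2e^{-mI/4}\le\delta$.

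**Case 3: $I>12$ and $m<2d$.** As $m<Cd$, the condition $m\ge C\,\mathsf M(n)$ forces $m\log(2+\nu)\ge CL$. In particular $L\le d\log(2+\nu)$. Since $\nu\ge C$,
$$\alpha\le\frac{\log(16e\nu)+\log(2+\nu)}{\nu}\le\frac1{8\sqrt{2+\nu}} .$$
Let $t=\frac12\min\{I,\log(2+\nu)\}$. By Fact C, with probability at least $1-\delta/2$, every bad $h$ satisfies
$$\hat a(h)\le2e^{-I}+4\alpha\le\tfrac12e^{-I/2}+\tfrac12(2+\nu)^{-1/2}\le e^{-t}.$$
Moreover $mt\ge CL/2$ and $mt\ge m/2\ge Ck/2$. So (3) applies, and $\hat h$ is bad with probability at most $\delta$. ∎

## C Proofs for Section 5: Lower Bounds

### C.1 A family of hard instances

A *design of density $p$* is a finite indexed family $(A_u)_{u\in U}$ of subsets of a finite set $\Omega$, each of size $p|\Omega|>0$.

A *code of order $r$* is a family $G$ of functions from a finite set $R$, with $|R|\ge r$, to a finite field $\mathbb F$ of characteristic two. We require that restriction to any $r$ points be a bijection $G\to\mathbb F^r$. We use two examples.

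- The *cube* consists of all functions $[r]\to\mathbb F_2$.
- The *polynomial code* consists of the polynomials of degree less than $r$ on $R=\mathbb F$. Distinct members agree on at most a fraction $r/|\mathbb F|$ of $R$.

Fix a map $\beta:\mathbb F\to\{0,1\}$ that takes both values equally often. For $\phi:U\to G$, define $\mathcal H_\phi=\{h_u:u\in U\}$ on $\Omega\sqcup R\sqcup\{\bullet\}$ by
$$h_u(x)=\begin{cases}(0,\bot)&x\in A_u,\\ (0,u)&x\in(\Omega\setminus A_u)\cup\{\bullet\},\\ (\beta(g(x)),g(x))&x\in R,\ \text{where }g=\phi(u).\end{cases}$$
Pair the target $h_u$ with a distribution $\mathcal D_u$. It spreads mass $\mu_\Omega$ uniformly on $A_u$, spreads mass $\mu_R\ge8\epsilon$ uniformly on $R$, and puts the rest on $\bullet$. These masses do not depend on $u$. A bad hypothesis $h_{u'}$ must have $\phi(u')\ne\phi(u)$.

**Dimensions.** Outside $R$, each label other than $(0,\bot)$ belongs to at most one hypothesis. In a pseudo-cube of dimension at least two, each coordinate takes at least two labels, and each of those labels occurs in at least two patterns. So such a pseudo-cube uses only points of $R$. Since $r$ values determine a member of $G$, the DS dimension is at most $r$.

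Similarly, if the loss class shatters two or more examples, their prompts are distinct and each is fitted by at least two hypotheses. Those outside $R$ therefore have label $(0,\bot)$ and are shattered by the design. At most $r$ lie in $R$. So the loss class has VC dimension at most $r$ plus that of the design.

**Lemma 3.** *Suppose $|U|p^j\ge98|G|$. Let $E$ be the event that at most $j$ prompts lie in $\Omega$, fewer than $r/2$ annotated prompts lie in $R$, and no annotated prompt equals $\bullet$. Choose any learning rule for each $\phi$. Then for some $\phi$ and $u$, the end-to-end risk exceeds $\epsilon$ with probability at least $\mathbb P(E)/28$.*

*Proof.* Draw $u$ and $\phi$ uniformly and independently. Condition on which prompts lie in $\Omega$ and on the values of the others, in any way compatible with $E$. This information is independent of $(u,\phi)$.

Let $j'\le j$ prompts lie in $\Omega$, and let $V$ be the set of $u'$ such that $A_{u'}$ contains all of them. A given tuple in $\Omega^{j'}$ has probability $|V|/(|U|(p|\Omega|)^{j'})$. Summing over tuples,
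$$\mathbb P\big[|V|<49|G|\big]\le\frac{49|G|}{|U|p^{j'}}\le\frac12 .$$

Now condition on all the prompts, with $|V|\ge49|G|$. Then $u$ is uniform on $V$, and $\phi$ is still uniform and independent of $u$. Given $\phi$, the law of $g=\phi(u)$ is the empirical distribution of $|V|$ independent uniform elements of $G$. Each empirical frequency has variance at most $1/(|G||V|)$. So the expected total variation distance from uniform is at most $\frac12\sqrt{|G|/|V|}\le1/14$.

Fix $\phi$, and hence the rule. The observed traces and the correct answers on $R$ depend on $u$ only through $g$. Suppose first that $g$ is uniform on $G$. Given the data, the answer at each unannotated point of $R$ is then a fair bit, and these points make up more than half of $R$. The expected fraction of errors on $R$ is at least $1/4$, so this fraction exceeds $1/8$ with probability at least $1/7$.

Under the true law of $g$, averaged over $\phi$, that probability is at least $1/7-1/14=1/14$. On this event the risk exceeds $\mu_R/8\ge\epsilon$. The average failure probability is thus at least $\mathbb P(E)\cdot\frac12\cdot\frac1{14}$. ∎

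We also use the following estimate, valid for real $r>0$ and $\delta\le1/4$:
$$\mu\le1-e^{-\theta}\ \text{ and }\ m\le\frac{r+L}{8\theta}\quad\Longrightarrow\quad\mathbb P[\mathrm{Bin}(m,\mu)<r/2]\ge\sqrt\delta .\tag{4}$$
Indeed, $m\theta\le\max\{r,L\}/4$. If $m\theta\le r/4$, Markov's inequality gives probability at least $1/2$. Otherwise the binomial is zero with probability at least $e^{-m\theta}\ge\delta^{1/4}$.

### C.2 Proof of Result 3

Let $(m,n)$ be sufficient. Since $\delta\le10^{-4}$, we have $\sqrt\delta/56>\delta$. By Lemma 3, no instance of Section C.1 that meets the dimension and information constraints can have $\mathbb P(E)\ge\sqrt\delta/2$.

**Step 1: the first two terms of $\mathsf M(n)$.** Let $\Omega$ be a single point, with $A_u=\Omega$, $|U|=98|G|$ and $j=n$. Use the polynomial code of order $k$. Set $\mu_\Omega=e^{-16I}$ and $\mu_R=1-e^{-16I}\ge1-e^{-16\epsilon}\ge8\epsilon$.

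Bad hypotheses have agreement at most $e^{-16I}+k/|\mathbb F|$, which is at most $e^{-I}$ for large $\mathbb F$. If $m<k/2$, then $\mathbb P(E)=1$. If $m\le(k+L)/(128I)$, then $\mathbb P(E)\ge\sqrt\delta$ by (4). Therefore
$$m\ge k/2\qquad\text{and}\qquad m>(k+L)/(128I).$$

For the remaining steps, put
$$s=\lfloor d/2\rfloor\ge d/3,\qquad r=\min\{k,s\}\ge k/3,\qquad \mu_R=8\epsilon .$$
Then $\mu_R\le1/2$ and $\mu_R\le1-e^{-16\epsilon}$. A design of VC dimension at most $s$ and a code of order $r$ meet both dimension constraints.

**Step 2: the last term of $\mathsf M(n)$.** Let $\mathbb K$ be a finite field, and let $U$ be the polynomials over $\mathbb K$ of degree less than $s$. Let $A_u\subseteq\Omega=\mathbb K^2$ be the graph of $u$. Distinct graphs share fewer than $s$ points, so the design has VC dimension at most $s$. Also $p=1/|\mathbb K|$ and $|U|p^{s-1}=|\mathbb K|$.

Use the polynomial code of order $r$. Bad hypotheses have agreement at most $s/|\mathbb K|+r/|\mathbb F|$. Choose $\mathbb F$ and then $\mathbb K$ so large that this is at most $e^{-I}$ and $|\mathbb K|\ge98|G|$. Lemma 3 then applies with $j=s-1$.

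Take $\mu_\Omega=\min\{1/2,\,s/(4n)\}\ge(2+n/d)^{-3}$, and suppose that
$$m\le\frac16\min\Big\{d,\ \frac{L}{\log(2+n/d)}\Big\}.$$
All annotated prompts lie in $\Omega$ with probability $\mu_\Omega^m\ge\sqrt\delta$. Independently, by Markov's inequality, fewer than $s/2$ of the other prompts lie in $\Omega$ with probability at least $1/2$. As $m\le s/2$, these two events imply $E$. So $\mathbb P(E)\ge\sqrt\delta/2$, a contradiction. Together with Step 1, this proves $m\ge c\,\mathsf M(n)$.

From now on assume $m\le(k+L)/(384\epsilon)$, since otherwise we are done. Then $m\le(r+L)/(128\epsilon)$. By (4), fewer than $r/2$ annotated prompts lie in $R$ with probability at least $\sqrt\delta$. In the next two steps we take $\mu_\Omega=1-\mu_R\ge1/2$, so that $\bullet$ has no mass.

**Step 3: the term $d$ of $\mathsf N$.** Use the design and code of Step 2. If $n<s$, then $\mathbb P(E)\ge\sqrt\delta$. Hence $n\ge d/3$.

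**Step 4: the logarithm.** Suppose $I\le I_0:=2^{-38}$, and let $q=\lfloor1/(4I)\rfloor\ge2^{36}$. Put $Q=qT$. Here $T=1$, and general $T$ is used in Appendix D.

Choose $U\subseteq[Q]^s$ maximal with pairwise Hamming distances at least $s/2$. At most $2^sQ^{s/2}$ words lie at distance less than $s/2$ from a given word, so $|U|\ge(\sqrt Q/2)^s$. Let
$$\Omega=[s]\times\binom{[Q]}{T},\qquad A_u=\{(i,B):u_i\notin B\},\qquad p=1-1/q .$$
When $T=1$, no $A_u$ omits two points with the same first coordinate. The design then has VC dimension at most $s$.

If $u'_i\ne u_i$, a uniform $B$ that avoids $u_i$ contains $u'_i$ with probability $T/(Q-1)\ge1/q$. Thus for every $u'\ne u$, the hypothesis $h_{u'}$ disagrees with $h_u$ on mass at least $\mu_\Omega/(2q)\ge I$. The CoT information is therefore at least $I$.

Use the cube of order $r$, so that $|G|\le2^s$. If $n\le qs\log(Q)/8$, then $p^n\ge e^{-2n/q}\ge Q^{-s/4}$, and
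$$|U|p^n\ge(Q^{1/4}/2)^s\ge256^s\ge98|G|.$$
Lemma 3 would apply with $j=n$ and $\mathbb P(E)\ge\sqrt\delta$, a contradiction. Hence
$$n>qs\log(qT)/8.\tag{5}$$

This gives $n=\Omega(d\ell/I)$ for $I\le I_0$. For $I>I_0$ the ratio $\ell/I$ is bounded, so the same bound follows from Step 3. Finally, $n\ge m>L/(128I)$ by Step 1. The three bounds on $n$ give $n\ge c\,\mathsf N$. ∎

### C.3 Proof of Result 4

Let $B=d\ell+L$. Then $B\ge\log(L/I)\to\infty$ and $B/I\to\infty$. Constants in this proof may depend on $d$.

**Upper bound.** Fix $\xi\in(0,1)$ and let $m=d+\lceil(1+\xi)B/I\rceil$. Eventually $m\le3B/I$, and so $\gamma m\le3B$. By Result 2, the logarithm of the failure probability is at most
$$d\log(1/I)+O(\log B)-(1+\xi)B\le-L-\xi B+O(\log B).$$
This is eventually at most $-L$. As $\xi$ is arbitrary, $(1+o(1))B/I$ examples suffice.

**Lower bound.** By passing to subsequences, we may assume that $I$ is bounded away from zero or that $I\to0$.

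In the first case $L\to\infty$ and $B\sim L$. Take two hypotheses that differ only at one prompt, of mass $1-e^{-I}$, and that give different answers there. Eventually $I\ge2\epsilon$, so this mass exceeds $\epsilon$. Every rule fails on one of the two targets with probability at least $e^{-mI}/2$. Hence $m^\star\ge(L-\log2)/I$.

In the second case let $q=\lfloor1/(2I)\rfloor$ and $\Omega=\{0,1\}\times[d]\times[q]$, and add one prompt $x_0$. For $b\in\{0,1\}$ and $u\in[q]^d$, call the points $(b,i,u_i)$, $i\in[d]$, the *holes* of $h_{b,u}$. This hypothesis has label $(0,(b,u))$ on its holes, $(0,\bot)$ elsewhere in $\Omega$, and $(b,\bot)$ at $x_0$. Its distribution puts mass $2\epsilon$ on $x_0$ and spreads the rest uniformly on the non-holes in $\Omega$.

The bad hypotheses are those of the opposite type $b$. Their agreement is at most $1-1/(2q-1)\le e^{-I}$. As in Section C.1, no pseudo-cube of dimension at least two uses a point of $\Omega$, so the DS dimension is one. In a shattered set of two or more examples, those in $\Omega$ have label $(0,\bot)$ and are all holes of one hypothesis. Erring on any of them determines $b$, so the set cannot also involve $x_0$. The loss class therefore has VC dimension at most $d$.

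Draw $(b,u)$ uniformly and condition on $x_0$ not being sampled. This event has probability $(1-2\epsilon)^m\ge e^{-4\epsilon m}$. A hypothesis *survives* if none of its holes is sampled, and the posterior is uniform on the survivors. Let $K_0,K_1$ count the survivors of each type, and put $K=K_0+K_1$ and $K'=K_{1-b}$. Every rule gives the wrong answer at $x_0$ with probability at least
$$\mathbb E\frac{\min\{K_0,K_1\}}{K}\ge\mathbb E\frac{K_0K_1}{K^2}=\frac12\,\mathbb E\frac{K'}{K}\ge\frac{(\mathbb EK')^2}{2\,\mathbb E[K'K]},$$
where the last step is Cauchy–Schwarz.

Put $\lambda=qe^{-m/(2d(q-1))}$. Then $\mathbb EK'=q^d(1-\frac1{2q-1})^m\ge\lambda^d$. Now condition on the target and on the survival of one specified hypothesis of the opposite type. The sample is then uniform on the remaining $2d(q-1)$ points. A hypothesis that differs in $j$ coordinates from the specified one of its own type survives with probability at most $e^{-jm/(2d(q-1))}$. So the conditional mean of $K$ is at most $2\sum_j\binom dj\lambda^j$. This gives $\mathbb E[K'K]\le2(1+\lambda)^d\,\mathbb EK'$.

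A wrong answer at $x_0$ is a failure. For $m=m^\star$ we conclude that
$$\delta\ge\tfrac14e^{-4\epsilon m}(1+1/\lambda)^{-d}.$$
Since $m\le3B/I$, we have $\epsilon m\le3(\epsilon\ell/I)(d+2L)=o(L)$. Hence $d\log(1+1/\lambda)\ge L'$ for some $L'=(1-o(1))L-\log4$, and eventually $L'\ge1$. It follows that $\log(1/\lambda)\ge L'/d+\log(1-e^{-1/d})$. Therefore
$$m=2d(q-1)\log(q/\lambda)\ge2(q-1)\big(d\log q+L'-O(1)\big)=(1-o(1))B/I.\qquad∎$$

## D Other Topics: Autoregressive Classes

A generator $f:\{0,1\}^*\to\{0,1\}$ produces the tokens $z_t=f(x,z_1,\dots,z_{t-1})$ for $t\le T$, and its answer is $z_T$. Define sufficiency as in Definition 2, with the worst case now taken over generator classes of VC dimension at most $v$.

**Result 5** (Autoregressive budgets). *Let $v\ge2$, $T\ge1$, $0<\epsilon\le I\le I_0$ and $0<\delta\le10^{-4}$. Up to universal constants, $(m,n)$ is sufficient if and only if*
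$$\Big[\,m\gtrsim\frac{v+L}{I}\ \text{ and }\ n\gtrsim\frac{v\log(T/I)+L}{I}\,\Big]\qquad\text{or}\qquad m\gtrsim\frac{v+L}{\epsilon}.$$

*Proof.* **Sufficiency.** Li (2026) shows that the parity dimension of a class lies between half its DS dimension and its DS dimension, and does not increase under autoregressive generation. So the CoT class has DS dimension at most $2v$, and Fact A gives the second alternative.

For the first, agreement with the target on a prompt is determined by the values of $f$ on the $T$ prefixes of the target's trace. Hence $\Pi(2n)\le(2enT/v)^v$. Case 1 of Appendix B.2 uses $d$ only through the shatter function, and the stated $n$ again gives $\alpha\le I/104$.

**Traces.** Take $v$ prompts of mass $16I/v$ each, and one more prompt with the remaining mass, all of the same length. By greedy selection and Hoeffding's inequality, there are at least $\max\{2,e^{v/8}\}$ binary words of length $v$ with pairwise distances at least $v/4$. Each word defines a generator that repeats its $i$th bit after the $i$th prompt and outputs $0$ elsewhere. This class has VC dimension at most $v$.

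Distinct generators give different answers on mass at least $4I>2\epsilon$. So the CoT information is at least $I$, and a successful predictor identifies the word. If fewer than $v/16$ traces fall on the $v$ prompts, a uniformly random word is identified with probability at most $1/2$. For $v\le16$ this holds because no bit is seen, and otherwise because $2^{v/16}e^{-v/8}\le1/2$. Estimate (4) with $r=v/8$ and $\theta=32I$ now forces $m>(v/8+L)/(256I)$.

**Prompts.** Use Step 4 of Appendix C.2 with the given $T$, with $s=r=\lfloor v/2\rfloor$, and with $\beta$ the identity. Encode the points of $\Omega\sqcup R$ as distinct strings of a common length. Define $f_u$ as follows.

- After the prompt $(i,B)$ and $t-1<T$ further tokens, it outputs $1$ exactly when $u_i$ is the $t$th smallest element of $B$.
- After a prompt $x\in R$, it always outputs $\phi(u)(x)$.
- On every other string it outputs $0$.

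Two strings of the first kind with the same $i$ are either always labeled alike or never both labeled $1$. So a shattered set has at most one string for each $i\in[s]$ and at most one for each $x\in R$. The VC dimension is thus at most $v$.

The trace of $f_u$ on a point of $\Omega$ is $0^T$ exactly when that point lies in $A_u$. Its trace on $x\in R$ reveals only the answer $\phi(u)(x)$. These are the only properties of the labels used in Lemma 3 and in the information bound of Step 4. So (5) holds whenever $m\le(v+L)/(384\epsilon)$, and it gives $n=\Omega(v\log(T/I)/I)$. Finally, $n\ge m=\Omega(L/I)$ by the bound on traces. ∎
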